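\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PE}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf The Exact Worst-Case Speed of Learning with Discrete-Time High-Order Tuners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heavy ball and Nesterov high-order tuners are known to learn the parameters of a linear regression exponentially fast under persistent excitation. We determine the best exponent that can be guaranteed. Suppose that the excitation window exceeds a threshold which, for the usual hyperparameters, is of the order of the reciprocal of the gain, up to a logarithm. Then the slowest regressor, over all dimensions, is a vector of maximal length that rotates uniformly in a plane. The worst-case convergence factor is therefore a root of an explicit quartic. Normalized gradient descent is a special case. For shorter windows and weak excitation we determine the exponent up to absolute constants.
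\end{abstract}

\section{Introduction}

Persistent excitation (PE) makes an adaptive estimator converge exponentially \cite{GS}. A designer also needs the exponent, and usually knows only three things about the regressor: a bound $M$ on its norm, an excitation window $T$, and an excitation level $\epsilon$. We ask what these data guarantee for a high-order tuner.

High-order tuners go back to Morse \cite{Morse}. Discrete-time versions modeled on Polyak's heavy ball (HB) method \cite{Polyak} and Nesterov's acceleration (NA) \cite{Nesterov} were shown to be stable for time-varying regressors by Gaudio et al.\ \cite{Gaudio}. The closest work to ours is that of Cui and Annaswamy \cite{CA}. For both tuners they proved $V_k\le\exp(-\mu\lfloor k/T\rfloor)V_0$ under PE, where $V_k$ is a squared parameter error and $\mu$ is explicit and independent of the dimension. Later work treats a time-varying gain matrix \cite{CA2}, and stochastic regressors with small step size and small momentum \cite{JZG}. These convergence theorems bound the exponent from below.

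For gradient laws the question is older \cite{SM,WM,Brockett}. The sharpest result we know is due to Chitour, Mason and Prandi \cite{CMP}, who found the worst exponent of the continuous-time gradient flow up to constant factors in each fixed dimension. Rotating regressors are a familiar example of slow convergence, and families of lines in a plane play a similar role for products of projections \cite{Fesh}. We know of no earlier exact determination of the worst case under PE for these tuners, or for normalized gradient descent with a general gain.

We prove that, for long enough windows, a uniform rotation is exactly the worst case for both tuners. We identify a number $R<1$ such that
\begin{equation}\label{eq:summary}
R^{2k}\le\sup\frac{V_k}{V_0}\le CR^{2k}\qquad(k\ge0).
\end{equation}
The supremum is over all dimensions, admissible regressors and nonzero initial errors, and $C$ does not depend on $k$, $T$ or $\epsilon$. This holds for the PE condition of \cite{CA} and for the usual quadratic one, in hyperparameter ranges that contain those of \cite{CA}. Some restriction on the window is necessary. In the ranges of \cite{CA}, ours has the optimal order for the quadratic condition, and is within the square root of a logarithm for the other. For shorter windows we obtain only the order of the exponent. The upper bound in \eqref{eq:summary} holds in every dimension, while the extremal regressor is two-dimensional.

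The difficulty is that an exact result leaves no room for loss, so every inequality must be an equality on the rotating solution. We express PE as one frequency-domain inequality with this property, and show that it matches the frequency response of the tuner at the frequency of the rotation. Exponential weighting and quadratic multipliers are borrowed from the theory of integral quadratic constraints \cite{MR,LRP}. Planar rotations also underlie the heavy ball counterexamples of \cite{GTD}. The new ingredients are the sharp constraint in Lemma \ref{lem:pe} and the multipliers that keep it sharp for NA.

Section \ref{sec:problem} sets up the problem and proves the excitation inequality. Sections \ref{sec:hb} and \ref{sec:na} treat HB and NA. Section \ref{sec:compare} covers short windows and compares the rates, and Section \ref{sec:end} lists what remains open.

\section{Problem Statement}\label{sec:problem}

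Let $y_k=\phi_k^\top\theta^*$ with $\theta^*\in\R^n$ unknown. Put $L_k(\theta)=\frac12(\phi_k^\top\theta-y_k)^2$ and $\N_k=1+\|\phi_k\|^2$. Each tuner has hyperparameters $\beta,\gamma>0$ and two estimates $\theta_k,\vartheta_k$. We write $\tilde\theta_k=\theta_k-\theta^*$, $\tilde\vartheta_k=\vartheta_k-\theta^*$, $\xi_k=(\tilde\theta_k,\tilde\vartheta_k)$ and, as in \cite{CA},
\[
V_k=\frac1\gamma\|\vartheta_k-\theta^*\|^2+\frac1\gamma\|\theta_k-\vartheta_k\|^2 .
\]

\begin{definition}
Let $s\in\{1,2\}$, let $T\ge2$ be an integer, and let $\epsilon,M>0$. The class $\PE_s$ consists of the sequences $(\phi_k)_{k\ge0}$, in any dimension, such that for all $k\ge0$ and all unit vectors $w$,
\[
\|\phi_k\|\le M,\qquad \frac1T\sum_{j=k}^{k+T-1}|\phi_j^\top w|^s\ge\epsilon^s .
\]
\end{definition}

The hypothesis of \cite{CA} is $\PE_1$, and $\PE_1\subset\PE_2$. Define
\[
\sigma=\frac\epsilon M,\quad \rho=\frac{M^2}{1+M^2},\quad g=\gamma\rho,\quad m=1-\beta,\quad \alpha=g\beta,\quad
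\psi_k=\frac{\phi_k}{\sqrt{\rho\N_k}},\quad H_k=\psi_k\psi_k^\top .
\]
Then $\gamma\nabla L_k(\theta)/\N_k=gH_k(\theta-\theta^*)$ and $\|\psi_k\|\le1$. Since $\rho\N_k\le M^2$,
\begin{equation}\label{eq:pe}
\sum_{j=k}^{k+T-1}|\psi_j^\top w|^s\ge T\sigma^s\|w\|^s\qquad(w\in\R^n).
\end{equation}

\begin{definition}
Let $J_1=\{-\lfloor\frac{T-1}2\rfloor,\dots,\lfloor\frac T2\rfloor\}$ and $J_2=\{-\frac{T-1}2,\dots,\frac{T-1}2\}$, both with unit spacing. The angle $v\in(0,\pi/T]$ is the solution of
\begin{equation}\label{eq:v}
\frac1T\sum_{j\in J_s}|\sin jv|^s=\sigma^s .
\end{equation}
Identifying $\R^2$ with $\mathbb C$, we call $\phi_k=M\ii e^{\ii kv}$ the \emph{rotating regressor}.
\end{definition}

The left side of \eqref{eq:v} increases with $v$. So there is a unique solution when $\sigma\le\bar\sigma_s$, where $\bar\sigma_1=\frac1T\cot\frac\pi{2T}$ and $\bar\sigma_2=1/\sqrt2$. \emph{We assume $\sigma\le\bar\sigma_s$ throughout.} This is automatic if $n\ge2$. For $s=2$, take traces in \eqref{eq:pe}. For $s=1$, project $\sum_{j<T}[-\psi_j,\psi_j]$ onto a plane. The resulting polygon has at most $2T$ sides and perimeter at most $4T$. It contains a disc of radius $T\sigma$, so its perimeter is at least $4T^2\sigma\tan\frac\pi{2T}$.

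From $|\sin a|\le|a|$ we get $v\ge4\sigma/T$ for $s=1$ and $v\ge\sqrt{12}\,\sigma/T$ for $s=2$. Both are asymptotic equalities as $T\to\infty$ and $\sigma\to0$.

\begin{lemma}\label{lem:rot}
The rotating regressor belongs to $\PE_s$.
\end{lemma}
\begin{proof}
We need $\sum_{j\in J_s}|\sin(jv-a)|^s\ge T\sigma^s$ for every real $a$. For $s=2$ the sum is $\frac T2-\frac{\sin Tv}{2\sin v}\cos2a$, which is least at $a=0$.

For $s=1$ the sum is concave between consecutive points $jv$ of the circle $\R/\pi\mathbb Z$, so it is least at one of them. These $T$ points have gaps of at least $v$. Relabel them cyclically by $J_1$, giving the minimizer the label $0$. The point labeled $j$ is then at distance at least $|j|v$ from the minimizer, and \eqref{eq:v} applies.
\end{proof}

For a frequency $\omega\in[-\pi,\pi]$, put
\[
t=1-\cos v,\qquad x=\cos v-\cos\omega\in[-t,2-t],\qquad \Gamma_\Lambda=\frac{x}{1+\Lambda x}.
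\]
As long as the denominators are positive, $\Gamma_\Lambda$ is nonincreasing in $\Lambda$, because
\begin{equation}\label{eq:gamma}
\Gamma_\Lambda-\Gamma_{\Lambda'}=\frac{(\Lambda'-\Lambda)x^2}{(1+\Lambda x)(1+\Lambda'x)} .
\end{equation}

\begin{lemma}\label{lem:trig}
For integers $1\le j<\pi/v$, let $h_j=j\sin jv/\sin v$ and let $\varpi_j\ge0$ be weights with sum $K>0$. If $\Lambda\ge0$ and $\sum_j\frac{7\varpi_j}{j^2+6}\le\frac K{1+2\Lambda}$, then for all $\omega$,
\[
\sum_j\frac{\varpi_j}{h_j}(\cos jv-\cos j\omega)\le K\Gamma_\Lambda .
\]
\end{lemma}
\begin{proof}
Let $\tau_j=(j^2-1)/14$, so that $1+\tau_jx\ge1-\pi^2/28>0.64$. We first show
\begin{equation}\label{eq:one}
\cos jv-\cos j\omega\le h_j\Gamma_{\tau_j}.
\end{equation}
For $j=1$ this is an equality. Let $j\ge2$. On $0<\omega\le\pi/j$ the ratio $\sin(j\omega/2)/\sin\omega$ is nonincreasing, so $\cos(j\omega/2)$ is a convex function of $x$ there. Its tangent at $x=0$ is $\cos(jv/2)(1-2\ell x)$, where $\ell=\frac{j\tan(jv/2)}{4\sin v}\ge j^2/8$. The tangent is nonpositive at $\omega=\pi/j$ and hence beyond. Thus $|\cos(j\omega/2)|\ge\cos(jv/2)(1-2\ell x)_+$ for all $\omega$. Squaring gives
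\[
\cos jv-\cos j\omega\le h_j\,\frac{1-(1-2\ell x)_+^2}{4\ell}.
\]
For $x\ge0$ the fraction is at most $\Gamma_\ell\le\Gamma_{\tau_j}$. For $x<0$ it equals $x-\ell x^2$, whereas $\Gamma_{\tau_j}=x-\frac{\tau_j}{1+\tau_jx}x^2$ and $\tau_j/0.64\le\ell$. This proves \eqref{eq:one}.

The function $\mathcal H(x)=K/\sum_j\varpi_j(1+\tau_jx)^{-1}$ is a harmonic mean of positive affine functions, so it is concave on $[-t,2]$. We have $\mathcal H(0)=1$ and, by hypothesis, $\mathcal H(2)\ge1+2\Lambda$. Hence $\mathcal H(x)\ge1+\Lambda x$ for $x\ge0$, and $0<\mathcal H(x)\le1+\Lambda x$ for $x\le0$. In both cases $\sum_j\varpi_j\Gamma_{\tau_j}=Kx/\mathcal H(x)\le K\Gamma_\Lambda$.
\end{proof}

For a finitely supported vector sequence $p$, let $\hat p(\omega)=\sum_kp_ke^{-\ii k\omega}$ and $[\Phi]_p=\frac1{2\pi}\int_{-\pi}^\pi\Phi(\omega)\|\hat p(\omega)\|^2d\omega$. Define
\begin{equation}\label{eq:LT}
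\Lambda_T=\frac{T^2}{400\log T}\quad(s=1),\qquad \Lambda_T=\frac{T^2}{400}\quad(s=2).
\end{equation}
The next lemma is the only consequence of PE used in our upper bounds on $V_k$.

\begin{lemma}\label{lem:pe}
Let $T\ge100$, $(\phi_k)\in\PE_s$ and $0<\Lambda\le\Lambda_T$. Given any $w_0,\dots,w_{N-1}\in\R^n$, put
\[
p_k=(I-H_k)w_k,\qquad q_k=w_k^\top H_k(I-H_k)w_k\ge0,
\]
and let $w_k,p_k,q_k$ vanish for all other $k\in\mathbb Z$. Then
\begin{equation}\label{eq:iqc}
\sum_kq_k+\Lambda[\Gamma_\Lambda]_p\ge0 .
\end{equation}
Moreover, if $0<P\le\Lambda_0<\Lambda$, then
\begin{equation}\label{eq:last}
\sum_kq_k+P[\Gamma_{\Lambda_0}]_p\ge\frac{P(\Lambda-\Lambda_0)}{4(1+2\Lambda)^2}\|p_{N-1}\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Setting $\psi_k=\psi_{k+T}$ for $k<0$ makes \eqref{eq:pe} valid for all $k\in\mathbb Z$. Let $c_j=\cos jv$, $b_j=\sin|j|v$ and $\Delta_k=p_{k+1}-2c_1p_k+p_{k-1}$. Then
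\[
4[x^2]_p=\sum_k\|\Delta_k\|^2\ge\|\Delta_N\|^2=\|p_{N-1}\|^2 .
\]
Since \eqref{eq:iqc} implies $\sum q_k+P[\Gamma_\Lambda]_p\ge0$, it gives \eqref{eq:last} by \eqref{eq:gamma}. By monotonicity in $\Lambda$, it remains to prove $[\Gamma_{\Lambda_T}]_p+\Lambda_T^{-1}\sum q_k\ge0$.

\textbf{Case 1}: $s=1$. Sums over $j$ run over $J_1\setminus\{0\}$. Put $\delta_k=1-\|\psi_k\|^2$, so that $|\psi_k^\top p_k|=\sqrt{\delta_kq_k}$. Apply \eqref{eq:pe} to $w=p_k$ on the window $k+J_1$, and write $p_k=(p_k-c_jp_{k+j})+c_jp_{k+j}$. This gives
\[
\sum_jb_j\|p_k\|^2\le\|p_k\|\sqrt{\delta_kq_k}+\sum_j\|p_k\|\Big(\sqrt{1-\delta_{k+j}}\,\|p_k-c_jp_{k+j}\|+c_j\sqrt{\delta_{k+j}q_{k+j}}\Big).
\]
In the first term on the right use $2c_1\|p_k\|\le\|p_{k-1}\|+\|p_{k+1}\|+\|\Delta_k\|$, and sum over $k$. The two neighbor terms merge with the terms $j=\pm1$. Accordingly let $a_{\pm1}=c_1+\frac1{2c_1}\le\frac32$, and $a_j=c_j$ otherwise. The Cauchy--Schwarz inequality in the parenthesis, followed by the AM--GM inequality, yields
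\begin{align*}
\sum_{k,j}b_j\|p_k\|^2
&\le\sum_{k,j}\|p_k\|\big(\|p_k-c_jp_{k+j}\|^2+a_j^2q_{k+j}\big)^{1/2}+\sum_k\frac{\|\Delta_k\|\sqrt{q_k}}{2c_1}\\
&\le\sum_{k,j}\Big(\frac{b_j}2\|p_k\|^2+\frac{\|p_k-c_jp_{k+j}\|^2+a_j^2q_{k+j}}{2b_j}\Big)+\sum_k\Big(\frac{b_1\|\Delta_k\|^2}{8c_1^2}+\frac{q_k}{2b_1}\Big).
\end{align*}
Multiply by $b_1$, and use Parseval's identity and $b_j^2+c_j^2=1$:
\begin{equation}\label{eq:s1}
0\le\Big[\sum_j\frac{|j|c_j}{h_{|j|}}(c_j-\cos j\omega)+\frac{\tan^2v}2x^2\Big]_p+\frac12\Big(1+\sum_j\frac{a_j^2b_1}{b_j}\Big)\sum_kq_k .
\end{equation}
Since $c_j^2b_1/b_j\le v\cot(|j|v)\le1/|j|$, the coefficient of $\sum q_k$ is at most $2\log T$. Since $c_j\ge1-2|j|/T$,
\[
K:=\sum_j|j|c_j\ge\frac{T^2-4}{12},\qquad\text{while}\qquad\sum_j\frac{7|j|c_j}{j^2+6}\le14\log T .
\]
Lemma \ref{lem:trig} therefore applies with $1+2\Lambda'=T^2/(169\log T)$. Dividing \eqref{eq:s1} by $K$ gives
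\[
0\le\Big[\Gamma_{\Lambda'}+\frac{61x^2}{T^4}\Big]_p+\frac{25\log T}{T^2}\sum_kq_k .
\]
For $T\ge100$ we have $\Lambda'-\Lambda_T\ge\frac13$. So \eqref{eq:gamma} gives $\Gamma_{\Lambda'}+61x^2/T^4\le\Gamma_{\Lambda_T}$, as required.

\textbf{Case 2}: $s=2$. Let $\mathcal C(\omega)=\sum_{j\in J_2}c_je^{\ii j\omega}$, which is real, and let $A_0=\mathcal C(v)=\sum c_j^2=T(1-\sigma^2)$. On each window $k+J_2\subset\mathbb Z$ we have $\sum_j(I-H_{k+j})\preceq A_0I$. Also $w_k^\top(I-H_k)w_k=\|p_k\|^2+q_k$. The Cauchy--Schwarz inequality for the forms $I-H_{k+j}$ gives
\[
\Big\|\sum_{j\in J_2}c_jp_{k+j}\Big\|^2\le A_0\sum_{j\in J_2}c_j^2\big(\|p_{k+j}\|^2+q_{k+j}\big).
\]
Summing over all windows, $[A_0^2-\mathcal C^2]_p+A_0^2\sum q_k\ge0$.

Write $\mathcal C^2=\sum_{j=0}^{T-1}a_j\cos j\omega$, where $a_j\ge0$. Then $A_0^2-\mathcal C^2=\sum_{j\ge1}a_j(c_j-\cos j\omega)$. Take $\varpi_j=a_jh_j$. Their sum is the derivative of $-\mathcal C^2$ with respect to $x$ at $x=0$, so
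\[
K=\frac{A_0}{\sin v}\sum_{j\in J_2}j\sin2jv\ge\frac{A_0T}\pi\sum_{j\in J_2}j\sin\frac{2\pi j}T=\frac{A_0T^2}{2\pi\sin(\pi/T)}\ge\frac{A_0T^3}{2\pi^2}.
\]
Here we used that $\sin a/a$ decreases on $(0,\pi]$. Since $h_j\le j^2$, we have $\sum\frac{7\varpi_j}{j^2+6}\le7\mathcal C(0)^2\le7TA_0$. As $1+2\Lambda_T\le T^2/(14\pi^2)$, Lemma \ref{lem:trig} gives $A_0^2-\mathcal C^2\le K\Gamma_{\Lambda_T}$. Finally $A_0^2/K\le2\pi^2/T^2\le1/\Lambda_T$.
\end{proof}

\section{Main Result 1: The Exact Rate of the Heavy Ball Tuner}\label{sec:hb}

The HB tuner filters a gradient update through a first-order lag:
\begin{equation}\label{eq:hb}
\theta_{k+1}=\theta_k-\beta(\theta_k-\vartheta_k),\qquad
\vartheta_{k+1}=\vartheta_k-\gamma\frac{\nabla L_k(\theta_{k+1})}{\N_k}.
\end{equation}
The theorem of \cite{CA} assumes $0<\beta<2$ and $\gamma\le\beta(2-\beta)/8$. We work in the larger range given by the circle criterion,
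\begin{equation}\label{eq:range}
0<\beta<2,\qquad 0<g<2\min\Big\{\frac\beta{2-\beta},\frac{2-\beta}\beta\Big\}.
\end{equation}
Let
\[
D(z)=(z-1)\Big(1-\frac mz\Big),\qquad \kappa_{\rm HB}=1-\frac{g(2-\beta)}{2\beta}>0,
\]
and consider the following equation, which is a quartic in $R$ after multiplication by $R^2$:
\begin{equation}\label{eq:rate}
|D(Re^{\ii v})|^2+\alpha\re D(Re^{\ii v})=0 .
\end{equation}

\begin{theorem}\label{thm:hb}
Assume \eqref{eq:range}. There are $T_0$ and $C$, depending only on $\beta$ and $g$, with the following property. If $T\ge T_0$ and $s\in\{1,2\}$, then \eqref{eq:rate} has a largest positive root $R<1$, and:
\begin{enumerate}
\item[(i)] for every regressor in $\PE_s$, every solution of \eqref{eq:hb} satisfies $V_k\le CR^{2k}V_0$ for all $k$;
\item[(ii)] for the rotating regressor, some solution has $V_k=R^{2k}V_0>0$ for all $k$;
\item[(iii)] $-\log R=\kappa_{\rm HB}v^2/g+O(v^4)$, with a constant depending only on $\beta$ and $g$.
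\end{enumerate}
If $g\le\beta(2-\beta)/8$, the condition $T\ge T_0$ can be replaced by $\Lambda_T\ge4/g^2$, and then $v^2/(2g)\le1-R\le2v^2/g$.
\end{theorem}

Part (i) contains boundedness and exponential convergence. By (ii) and Lemma \ref{lem:rot}, no smaller $R$ is possible. For $s=2$ the explicit window condition is $T\ge40/g$.

\begin{proof}
In this proof $C$ denotes constants that depend only on $\beta$ and $g$.

\textbf{Step 1}: a time-invariant system. Put $u_k=H_k\tilde\theta_{k+1}$ and $p_k=\tilde\theta_{k+1}-u_k$. Then
\begin{equation}\label{eq:lti}
\tilde\theta_{k+1}=m\tilde\theta_k+\beta\tilde\vartheta_k,\qquad
\tilde\vartheta_{k+1}=\tilde\vartheta_k-gu_k,\qquad u_k=\tilde\theta_{k+1}-p_k .
\end{equation}
Regard $p$ as the input. The poles are the zeros of $z^2-(2-\beta-\alpha)z+m$, and the transfer function from $p$ to $u$ is $-S$, where $S=D/(D+\alpha)$. In Step 3 we find a root $R<1$ of \eqref{eq:rate} and positive numbers $R_1,P_0,\Lambda_0,\Lambda$, the last four depending only on $\beta$ and $g$, such that
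\begin{enumerate}
\item[(a)] the poles lie in $|z|<R_1$, and $R_1\le R$;
\item[(b)] $\re S(Re^{\ii\omega})\ge P\Gamma_{\Lambda_0}$ for all $\omega$, for some $P$ with $P_0\le P\le\Lambda_0<\Lambda\le\Lambda_T$.
\end{enumerate}

\textbf{Step 2}: (a) and (b) imply (i) and (ii). Fix $N$ and set the input of \eqref{eq:lti} to zero from time $N$ on. This leaves $u_k$ unchanged for $k<N$. Let $\mathbf p_k=R^{-k}p_k$ and $q_k=R^{-2k}u_k^\top p_k$ for $0\le k<N$, and zero otherwise. These are the sequences of Lemma \ref{lem:pe} for $w_k=R^{-k}\tilde\theta_{k+1}$.

Let $u^0$ be the response to $\xi_0$ with zero input. By (a), $\sum_kR^{-k}\|u_k^0\|\le C\|\xi_0\|$. Parseval's identity gives
\begin{equation}\label{eq:energy}
\sum_kq_k+[\re S(Re^{\ii\omega})]_{\mathbf p}=\sum_kR^{-k}\mathbf p_k^\top u_k^0\le C\|\xi_0\|\mathcal M_N,\qquad \mathcal M_N:=\max_{k<N}\|\mathbf p_k\|.
\end{equation}
By (b) and \eqref{eq:last}, $\|\mathbf p_{N-1}\|^2\le C\|\xi_0\|\mathcal M_N$. This holds for every $N$, and $\mathcal M_N$ is nondecreasing. Hence $\mathcal M_N^2\le C\|\xi_0\|\mathcal M_N$, that is, $\|p_k\|\le CR^k\|\xi_0\|$. Inserting this in \eqref{eq:lti} and using (a) gives $\|\xi_k\|\le CR^k\|\xi_0\|$, which is (i).

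For (ii), let $z=Re^{\ii v}$ and take the solution $\xi_k=z^k\xi_0$ of \eqref{eq:lti} with input $p_k=z^k\in\mathbb C=\R^2$. By \eqref{eq:rate}, $S(z)$ is purely imaginary. So $u_k=-S(z)z^k$ is parallel to the unit vector $\psi_k=\ii e^{\ii kv}$, while $p_k$ is orthogonal to it. Thus $u_k=H_k(u_k+p_k)=H_k\tilde\theta_{k+1}$. We have a nonzero solution of \eqref{eq:hb} with $V_k=R^{2k}V_0$. A larger root of \eqref{eq:rate} would give in the same way a solution contradicting (i), so $R$ is the largest root.

\textbf{Step 3}: proof of (a), (b) and (iii). Put
\[
r=1-R,\quad \beta'=1-\frac mR,\quad A=R+\frac mR=2-\beta-r\beta',\quad B=R-\frac mR=\beta'-r,\quad X=r\beta'+At .
\]
Then $D(Re^{\ii\omega})=-X-Ax+\ii B\sin\omega$ and $A^2-B^2=4m$. Equation \eqref{eq:rate} becomes
\[
Z:=B^2\sin^2v-X(\alpha-X)=0 .
\]
At a root, with $Q=2B^2\cos v-A(\alpha-2X)$, we have on $|z|=R$
\[
|D|^2+\alpha\re D=x(Q+4mx),\qquad |D+\alpha|^2=x(Q+4mx)+\alpha(\alpha-X-Ax).
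\]
Suppose that (a) holds, $X<\alpha$, and $Q+4mx>0$ on $[-t,2-t]$. Dividing the two identities gives
\[
\re S=\frac{Px}{1+P\Theta(x)x},\qquad P=\frac Q{\alpha(\alpha-X)},\qquad \Theta(x)=1-\frac{\alpha A+4m/P}{Q+4mx}.
\]
The denominator $1+P\Theta x$ equals $P|D+\alpha|^2/(Q+4mx)>0$. By \eqref{eq:gamma}, the inequality in (b) holds whenever $P\max\{1,\sup\Theta\}\le\Lambda_0\le\Lambda_T$.

\textbf{Case 1}: the general range \eqref{eq:range}. The function $Z$ is analytic, even in $v$, and equals $\beta^2(\kappa_{\rm HB}v^2-gr)+O(r^2+v^4)$. The implicit function theorem gives a root satisfying (iii). Since $|m|<1$ and $0<\alpha<2(2-\beta)$, the poles lie in the open unit disc, so (a) holds for small $v$.

As $v\to0$ we have $X\to0$, and $Q+4mx$ tends uniformly to $2\beta^2\kappa_{\rm HB}+4mx$. This limit is positive at $x=0$. At $x=2$ it equals $(2-\beta)(2(2-\beta)-\alpha)>0$. Hence $P\to2\kappa_{\rm HB}/g^2$ and $\Theta$ stays bounded. Fix a suitable $\Lambda_0$, put $\Lambda=2\Lambda_0$, and take $T_0\ge100$ large, recalling that $v\le\pi/T$.

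\textbf{Case 2}: $g\le\beta(2-\beta)/8$ and $\Lambda_T\ge4/g^2$. Let $\beta_0=\min\{\beta,2-\beta\}$. Then $g\le\min\{\beta_0/4,1/8\}$, $\alpha\le(2-\beta)/2$, $T\ge320$ and $v\le g/12$. For $0\le r\le g/72$, both $\beta'$ and $B$ lie in $[0.99\beta,1.01\beta]$, and
\[
0.99(2-\beta)\le A\le2-\beta,\qquad At\le X\le0.02\alpha .
\]
At $R_1=1-g/72$ we have $|m|<R_1^2$ and $0<2-\beta-\alpha<R_1+m/R_1$. The Jury test places the poles in $|z|<R_1$.

At $r=v^2/(2g)$ we have $X(\alpha-X)\le0.76\beta^2v^2$, so $Z>0$. At $r=2v^2/g\le g/72$ we have $X(\alpha-X)\ge1.9\beta^2v^2$, so $Z<0$. There is a root in between, and it satisfies (a).

The values of $Q+4mx$ at $x=-t$ and $x=2-t$ are at least
\[
B^2(2-t)-\alpha A\qquad\text{and}\qquad A^2(2-t)-B^2t-\alpha A .
\]
Both are positive, because $A,B\ge0.99\beta_0$, $\alpha A\le\beta_0^2/2$ and $B^2t\le\beta_0^2/1000$. Next, $1.4\beta^2\le Q\le2.1\beta^2$ gives $1/g^2\le P\le3/g^2$. Finally $\alpha A\ge7.9g^2\ge4/P$ gives $\Theta\le1$. So (b) holds with $\Lambda_0=3/g^2$ and $\Lambda=4/g^2$. For small $v$ this root is the one found in Case 1, so (iii) holds as well.
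\end{proof}

\begin{remark}
For $\beta=1$ the sequence $\vartheta_k$ is normalized gradient descent with step size $\gamma$. For $0<g<2$ and $T\ge T_0$, its exact worst-case factor is therefore
\[
R=\Big(1-\frac g2\Big)\cos v+\sqrt{\Big(1-\frac g2\Big)^2\cos^2v-1+g}\,.
\]
\end{remark}

\section{Main Result 2: The Exact Rate of the Nesterov Tuner}\label{sec:na}

The NA tuner takes an additional gradient step before filtering:
\begin{equation}\label{eq:na}
\bar\theta_k=\theta_k-\gamma\beta\frac{\nabla L_k(\theta_k)}{\N_k},\quad
\theta_{k+1}=\bar\theta_k-\beta(\bar\theta_k-\vartheta_k),\quad
\vartheta_{k+1}=\vartheta_k-\gamma\frac{\nabla L_k(\theta_{k+1})}{\N_k}.
\end{equation}
We assume $0<\beta<1$ and $0<g\le\beta/2$. This contains the range $\gamma\le\beta(2-\beta)/(8+\beta^2)$ of \cite{CA}. Let $\Pi=\operatorname{diag}(0,1)$ and let $O_v$ be the planar rotation through $-v$. In coordinates that turn with the rotating regressor, one step of \eqref{eq:na} is the $4\times4$ matrix
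\[
\mathcal A_v=\begin{pmatrix}O_v&0\\0&O_v\end{pmatrix}
\begin{pmatrix}m(I-\alpha\Pi)&\beta I\\-gm(1-\alpha)\Pi&I-\alpha\Pi\end{pmatrix}.
\]
Define also
\[
\kappa_{\rm NA}=1-\frac g2-\frac{gm^2}\beta+mg^2=\kappa_{\rm HB}+mg(1+g)\ge\frac12 .
\]

\begin{theorem}\label{thm:na}
There is an absolute constant $K_0$ with the following property. Let $0<\beta<1$, $0<g\le\beta/2$, $s\in\{1,2\}$ and $\Lambda_T\ge K_0/g^2$. Then the spectral radius $R$ of $\mathcal A_v$ is less than $1$, and:
\begin{enumerate}
\item[(i)] for every regressor in $\PE_s$, every solution of \eqref{eq:na} satisfies $V_k\le CR^{2k}V_0$ for all $k$, where $C$ depends only on $\beta$ and $g$;
\item[(ii)] for the rotating regressor, some solution has $V_k=R^{2k}V_0>0$ for all $k$;
\item[(iii)] $-\log R=(\kappa_{\rm NA}v^2/g)(1+O(v^2/g^2))$, with an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
All constants in $O(\cdot)$, and all $\delta_i,K_i>0$, are absolute. Put $\bar v=v/g$. Since $\bar v^2\le\pi^2/(400K_0)$, we may assume that $\bar v$ is as small as needed and that $T\ge100$. We construct $R$ first and identify it with the spectral radius at the end.

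\textbf{Step 1}: a time-invariant system. Define $u_k,p_k$ as before, and put
\[
d_k=\theta_{k+1}-\theta_k,\qquad f_k=H_kd_k,\qquad e_k=d_k-f_k,\qquad m'=m(1-\alpha).
\]
Since $(I-H_k)\tilde\theta_k=p_k-e_k$, the tuner becomes
\begin{equation}\label{eq:lti2}
\tilde\theta_{k+1}=m'\tilde\theta_k+\beta\tilde\vartheta_k+m\alpha(p_k-e_k),\qquad
\tilde\vartheta_{k+1}=\tilde\vartheta_k-gu_k,
\end{equation}
with inputs $p,e$ and outputs $u_k=\tilde\theta_{k+1}-p_k$ and $f_k=d_k-e_k$. Let $E=1-m'/z$ and $\chi=(z-1)E+\alpha$. The transfer relations are $u=U_1p+U_2e$ and $f=F_1p+F_2e$, where
\begin{gather*}
U_1=\frac{\alpha(1+m(z-1))}\chi-1=-\frac{(z-1)(E-m\alpha)}\chi,\qquad U_2=-\frac{m\alpha(z-1)}\chi,\\
F_1=(1-z^{-1})(1+U_1),\qquad F_2=(1-z^{-1})U_2-1 .
\end{gather*}
On $|z|=1$ we have $\beta\le|E|\le2\beta+|z-1|$ and, for $z\ne1$,
\[
\re\frac\alpha{(z-1)E}=-\frac{\alpha(1+m')}{2|E|^2}\ge-\frac12 .
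\]
Hence $|\chi|\ge\max\{\alpha,\frac12|z-1||E|\}\ge\frac\beta3(g+|z-1|)$. Near the unit circle $\chi'=O(\beta+|z-1|)$. So for a small $\delta_1$ we still have $|\chi|\ge\frac\beta6(g+|z-1|)$ on the annulus $|\log|z||\le\delta_1g$. The poles are the zeros of $z^2-(1+m'-\alpha)z+m'$. They lie in the unit disc by the Jury test, and hence in $|z|<e^{-\delta_1g}$.

Write $z=e^{g\zeta}$. By the bound on $\chi$, the four functions of $\zeta$ in \eqref{eq:taylor} are analytic and $O(1)$ on $|\re\zeta|\le\delta_1$. By Cauchy's estimates, their derivatives of any fixed order are $O(1)$ on $|\re\zeta|\le\delta_1/2$. They are real for real $\zeta$, and
\begin{equation}\label{eq:taylor}
U_1=-\zeta+O(\zeta^2),\quad \frac{U_2}{mg}=-\zeta+O(\zeta^2),\quad \frac{F_1}g=\zeta+O(\zeta^2),\quad F_2=-1+O(\zeta^2).
\end{equation}

\textbf{Step 2}: the rotating solution. At $\zeta_*=-\varrho+\ii\bar v$ with $|\varrho|\le\bar v$, put $\eta=-\re F_1/\re F_2$. By \eqref{eq:taylor}, $\re(U_1+\eta U_2)=\varrho+O(\bar v^2)$. This vanishes for some $\varrho=O(\bar v^2)$, and then $\eta=O(g\bar v^2)$. Fix this $\varrho$ and set $R=e^{-g\varrho}$.

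Let $z=Re^{\ii v}$, and take the solution $\xi_k=z^k\xi_0$ of \eqref{eq:lti2} with $p_k=z^k$ and $e_k=\eta z^k$. Both inputs are orthogonal to $\psi_k=\ii e^{\ii kv}$, and both outputs are parallel to it. So $u_k=H_k\tilde\theta_{k+1}$ and $f_k=H_kd_k$, and we have a nonzero solution of \eqref{eq:na}. This proves (ii), and shows that $R$ is an eigenvalue of $\mathcal A_v$.

\textbf{Step 3}: an identity on the unit circle. Put $\nu=m'/\beta$ and
\[
\lambda_3=\frac{m\nu}{\nu+\beta}=\frac{m^2(1-\alpha)}{m'+\beta^2}.
\]
Since $\alpha\le\frac12$ and $\frac7{16}\le m'+\beta^2\le1$, we have $m^2/2\le\lambda_3\le\min\{m,3m^2\}$. For real $\lambda_1=mgl_1$ and $\lambda_2=mgl_2$, and complex $p,e$, define
\[
W=-\re\big(\overline pu+\lambda_1\overline eu+\lambda_2\overline pf+\lambda_3\overline ef\big)=a|p|^2+\re(b\,\overline ep)+c|e|^2,
\]
where
\[
a=-\re(U_1+\lambda_2F_1),\quad b=-(\overline{U_2}+\lambda_1U_1+\lambda_2\overline{F_2}+\lambda_3F_1),\quad c=-\re(\lambda_1U_2+\lambda_3F_2).
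\]
When $c>0$,
\begin{equation}\label{eq:schur}
W=\Sigma|p|^2+c\Big|e+\frac b{2c}p\Big|^2,\qquad \Sigma=a-\frac{|b|^2}{4c}.
\end{equation}
Call the choice $|z|=1$, $l_1=1+\lambda_3/m$, $l_2=0$ \emph{nominal}. With $d=f+e$ and $h=d+gu$, we claim that in the nominal case
\begin{equation}\label{eq:identity}
W=\kappa_{\rm NA}|u|^2+\lambda_3|e|^2+\frac{\nu(\nu+\frac12)}{g(\nu+\beta)}|h|^2 .
\end{equation}
By continuity we may take $z\ne1$. From \eqref{eq:lti2},
\[
u+p=-\frac{gu}{z-1}-\nu d-mg(u+e),\qquad d=(1-z^{-1})(u+p).
\]
Substituting for $p$ in $W$ and using $\re\frac1{z-1}=-\frac12$ gives
\[
W=\kappa_{\rm NA}|u|^2+\lambda_3|e|^2+\re\big(\overline h(\nu u-\lambda_3e)\big).
\]
The same two relations give $\big(\nu+\frac1{1-z^{-1}}\big)h=g((\nu+\beta)u-me)$. Multiply by $\overline h$ and use $\re\frac1{1-z^{-1}}=\frac12$ to obtain \eqref{eq:identity}.

So the nominal $c$ is at least $m^2/2$. Since $|U_1p|\le|u|+O(m)|e|$, \eqref{eq:identity} also gives $|U_1|^2|p|^2=O(W)$. On the unit circle $|E-m\alpha|\ge|E|/2$ and $|\chi|\le|E|(|z-1|+g)$, so $|U_1|\ge\frac{|z-1|}{2(|z-1|+g)}$. With $\Omega=\omega/g$, the nominal value $\Sigma_0$ of $\Sigma$ therefore satisfies
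\begin{equation}\label{eq:nominal}
\Sigma_0(\Omega)\ge\delta_2\min\{1,\Omega^2\}\quad(|\omega|\le\pi),\qquad \Sigma_0(0)=0 .
\end{equation}
The last equality holds because $a=b=0$ at $z=1$.

\textbf{Step 4}: multipliers that are exact on the rotating solution. We choose $l_1,l_2$ so that $b+2c\eta=0$ at $\zeta_*$. Each function $\Phi$ in \eqref{eq:taylor} has $\re\Phi(\zeta_*)=\Phi(0)+O(\bar v^2)$ and $\operatorname{Im}\Phi(\zeta_*)=\bar v(\Phi'(0)+O(\bar v^2))$. Divide the real part of the equation by $mg$ and its imaginary part by $mg\bar v$. The result is a real linear system whose coefficients differ by $O(\bar v^2)$ from those of
\[
l_2=0,\qquad l_1-1-\lambda_3/m=0 .
\]
It has a solution within $O(\bar v^2)$ of the nominal one, which we fix.

Now evaluate $a$, $b/(mg)$ and $c/m^2$ at $\zeta=-\varrho+\ii\Omega$, that is, on $|z|=R$. These functions of $\Omega$ and their first four derivatives are $O(1)$, and differ from the nominal ones by $O(\bar v^2)$. Hence $c\ge m^2/4$, and the same two statements hold for $\Sigma$. The function $\Sigma$ is even. At $\zeta_*$ with $(p,e)=(1,\eta)$, the outputs are purely imaginary, so $W=0$. The square in \eqref{eq:schur} also vanishes there. Thus $\Sigma(\bar v)=0$.

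Put $\mathsf x=x/g^2$. An even function with four bounded derivatives is a function of $\Omega^2$ with two bounded derivatives. For $|\Omega|\le1$, the map $\Omega^2\mapsto\mathsf x$ has derivative in $[0.47,0.5]$ and bounded second derivative. So on this interval
\[
\Sigma=P_1\mathsf x+O(\mathsf x^2),\qquad P_1=\Sigma_0''(0)+O(\bar v^2),
\]
and $\delta_2\le P_1=O(1)$ by \eqref{eq:nominal}. Choose $K_1\ge2$ such that $\Sigma\ge P_1(\mathsf x-K_1\mathsf x^2)$ for $|\Omega|\le1$. This covers all $\mathsf x\le1/(2K_1)$. For $\mathsf x\ge1/(2K_1)$ we have $\Omega^2\ge1/K_1$, so \eqref{eq:nominal} gives $\Sigma\ge\delta_2/(2K_1)$ when $\bar v$ is small.

Take an absolute $K_2\ge\max\{2K_1,\,2K_1P_1/\delta_2,\,4P_1\}$ and require $K_0\ge2K_2$. Then $1+K_2\mathsf x>0$. For $\mathsf x\le1/(2K_1)$ we have $K_2/(1+K_2\mathsf x)\ge K_1$, so $\mathsf x-K_1\mathsf x^2\ge\mathsf x/(1+K_2\mathsf x)$. For larger $\mathsf x$ we have $\Sigma\ge P_1/K_2$. In both cases
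\begin{equation}\label{eq:sigma}
4\Sigma\ge P\Gamma_{\Lambda_0},\qquad P:=4P_1/g^2\le\Lambda_0:=K_2/g^2 .
\end{equation}

\textbf{Step 5}: proof of (i). Let $G_k=H_k(I-H_k)\succeq0$. Along any solution of \eqref{eq:na},
\begin{align*}
p_k^\top u_k+\lambda_1e_k^\top u_k+\lambda_2p_k^\top f_k+\lambda_3e_k^\top f_k
&=\tilde\theta_{k+1}^\top G_k\tilde\theta_{k+1}+(\lambda_1+\lambda_2)d_k^\top G_k\tilde\theta_{k+1}+\lambda_3d_k^\top G_kd_k\\
&\ge\tfrac14\tilde\theta_{k+1}^\top G_k\tilde\theta_{k+1},
\end{align*}
because $(\lambda_1+\lambda_2)^2/(4\lambda_3)\le g^2(2+O(\bar v^2))^2/2\le\frac34$.

Truncate both inputs at time $N$ and weight them by $R^{-k}$, as for \eqref{eq:energy}. Call them $\mathbf p,\mathbf e$, and put $\mathcal M_N=\max_{k<N}(\|\mathbf p_k\|+\|\mathbf e_k\|)$. Let $\mathcal F$ be the two-sided filter with frequency response $b/(2c)$. Since $R\ge e^{-\delta_1g/2}$, the weighted responses to $\xi_0$ have $\ell_1$ norm at most $C\|\xi_0\|$. Parseval's identity, \eqref{eq:schur} and \eqref{eq:sigma} give
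\[
\sum_kq_k+P[\Gamma_{\Lambda_0}]_{\mathbf p}+m^2\sum_k\|\mathbf e_k+(\mathcal F\mathbf p)_k\|^2\le C\|\xi_0\|\mathcal M_N .
\]
Apply \eqref{eq:last} with $\Lambda=2\Lambda_0$, at all horizons up to $N$. It follows that $\|\mathbf p_k\|^2$ and $\|\mathbf e_k+(\mathcal F\mathbf p)_k\|^2$ are at most $C\|\xi_0\|\mathcal M_N$ for every $k$. The function $b/(2c)$ and its first two derivatives in $\omega$ are bounded in terms of $\beta$ and $g$, so the coefficients of $\mathcal F$ have $\ell_1$ norm at most $C$. Hence $\mathcal M_N^2\le C\|\xi_0\|\mathcal M_N$, and \eqref{eq:lti2} gives $\|\xi_k\|\le CR^k\|\xi_0\|$. This is (i). Applied to the rotating regressor, it shows that the eigenvalue $R$ is the spectral radius of $\mathcal A_v$.

\textbf{Step 6}: proof of (iii). Take $(p,e)=(1,0)$ in \eqref{eq:identity}. Then $h=F_1+gU_1$ vanishes to second order at $\zeta=0$. So at $\zeta=\ii\Omega$, the even function $-\re U_1$ has $\Omega^2$-coefficient $\kappa_{\rm NA}$, and by Step 1 it equals $\kappa_{\rm NA}\Omega^2+O(\Omega^4)$. The equation $\re(U_1+\eta U_2)=0$ at $\zeta_*$ now reads $\varrho-\kappa_{\rm NA}\bar v^2+O(\bar v^4)=0$. This gives (iii) and $R<1$.
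\end{proof}

\begin{remark}
The multipliers $\lambda_1,\lambda_2$ exploit the fact that both gradients in \eqref{eq:na} use the same $H_k$. For $s=2$, the proofs of both theorems need only $0\preceq H_k\preceq I$ and $\sum H_j\succeq T\sigma^2I$ on each window. In this wider class the rate is attained in every dimension $n\ge2$, by adding an identity block to the rotating projection.
\end{remark}

\section{Comparison of Rates}\label{sec:compare}

Let $r_s$ be the supremum of all $r$ such that $V_k=O(e^{-2rk})$ for every solution and every regressor in $\PE_s$. Theorems \ref{thm:hb} and \ref{thm:na} say that $r_s=-\log R$ for long windows.

\subsection{Windows of Arbitrary Length}

\begin{corollary}\label{cor}
Consider HB with $g\le\beta(2-\beta)/8$, or NA with $0<\beta<1$ and $g\le\beta/2$. There are absolute constants $c_*,C_*,\sigma_0>0$ such that, for all $T\ge2$ and $s\in\{1,2\}$,
\[
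r_s\ge\frac{c_*g\sigma^2}{(1+gT)^2},\qquad\text{and}\qquad r_s\le\frac{C_*g\sigma^2}{(1+gT)^2}\quad\text{if }\sigma\le\sigma_0 .
\]
\end{corollary}
\begin{proof}
A regressor in $\PE_s$ satisfies the quadratic PE condition, with the same $\epsilon$, on every window $T'$ that is a multiple of $T$. Some $T'\le T+O(1/g)$ meets the window condition of the relevant theorem. The corresponding angle is at least $\sqrt{12}\,\sigma/T'$, which gives the lower bound. For the upper bound it suffices to treat $s=1$.

\textbf{Case 1}: $gT\ge1$. By \eqref{eq:v}, $v=O(\sigma/T)=O(\sigma g)$. Both constructions of the rotating solution used only that $v/g$ is small. They give $r_1=O(v^2/g)=O(\sigma^2/(gT^2))$.

\textbf{Case 2}: $gT<1$. Let $\varsigma=3\sigma$ and $\phi_k=M(\varsigma,-(-1)^k\sqrt{1-\varsigma^2})^\top$. For a unit vector $w$, two consecutive values of $|\phi_k^\top w|$ sum to at least $\sqrt2M\varsigma$. Each window contains at least $T/3$ disjoint consecutive pairs, so this regressor is in $\PE_1$.

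The input $p_k=R^k(\sqrt{1-\varsigma^2},(-1)^k\varsigma)^\top$ is orthogonal to $\phi_k$. Its steady response through a transfer function $U$ is parallel to $\phi_k$ exactly when
\[
\langle U\rangle:=(1-\varsigma^2)U(R)+\varsigma^2U(-R)=0 .
\]
Let $R=e^{-g\varrho}$ with $|\varrho|$ small. For HB, $D(R)=-(1-R)\beta'$ and $D(-R)=-(A+2-\beta)$, so $\langle-S\rangle=\varrho+O(\varrho^2+\sigma^2)$. For NA, take $e_k=\eta p_k$ with $\eta=-\langle F_1\rangle/\langle F_2\rangle$. Step 1 of the proof of Theorem \ref{thm:na} gives $\langle U_1+\eta U_2\rangle=\varrho+O(\varrho^2+\sigma^2)$. In both cases there is a zero with $\varrho=O(\sigma^2)$. As before, it yields a solution of the tuner with $V_k=R^{2k}V_0>0$, so $r_1=O(g\sigma^2)$.
\end{proof}

As $\sigma\to0$, the exponent of the rotating solution is at least of order $\sigma^2/(gT^2)$. This exceeds $C_*g\sigma^2$ when $gT$ is a small constant. So the rotation cannot be the worst case unless $T$ is at least of order $1/g$.

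\subsection{Numerical Values}

Take $s=1$ and $M=\sup_k\|\phi_k\|$. The exponent guaranteed in \cite{CA} is $\mu/(2T)$. The term $\mu_2$ there bounds it by $\frac{21}{64}\rho^2\sigma^2/(gT^2)$ for HB, and by $\frac9{32}\rho^2\sigma^2/(gT^2)$ for NA. By our theorems, $T^2r_1/\sigma^2\to16\kappa/g$ as $T\to\infty$ and $\sigma\to0$, where $\kappa$ is $\kappa_{\rm HB}$ or $\kappa_{\rm NA}$. The table evaluates these formulas for $\beta=0.5$, $\gamma=0.09$ and $M=3$, in units of $\sigma^2/T^2$.

\begin{center}
\begin{tabular}{lcc}
\hline
Algorithm & Guarantee in \cite{CA} & Exact limit\\
\hline
HB & at most $3.29$ & $173.5$\\
NA & at most $2.82$ & $182.2$\\
Normalized gradient, step size $\gamma$ & & $189.5$\\
Normalized gradient, step size $\gamma\beta$ & & $387.1$\\
\hline
\end{tabular}
\end{center}

Since $\kappa_{\rm NA}>\kappa_{\rm HB}$, NA is strictly faster than HB in the worst case on all sufficiently long windows. In the simulations of \cite{CA}, both tuners beat normalized gradient descent with step size $\gamma\beta$. The table shows that this ordering is reversed in the worst case on long windows.

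\section{Conclusion}\label{sec:end}

We have replaced the convergence bounds of \cite{CA} by the optimal dimension-free rates, for all excitation windows above a threshold. For both tuners, and for normalized gradient descent, the slowest regressor is a uniform planar rotation. Three questions remain open. We have not found the exact rate for short windows, where rotation ceases to be extremal. We have not found the exact worst case for a scalar output in a prescribed dimension $n\ge3$. We also do not know whether the logarithm in \eqref{eq:LT} is needed.

\begin{thebibliography}{99}
\bibitem{GS} G. C. Goodwin and K. S. Sin, \emph{Adaptive Filtering Prediction and Control}. Prentice Hall, 1984.
\bibitem{Morse} A. S. Morse, ``High-order parameter tuners for the adaptive control of linear and nonlinear systems,'' in \emph{Systems, Models and Feedback: Theory and Applications}. Birkh\"auser, 1992.
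\bibitem{Polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 4, 1964.
\bibitem{Nesterov} Y. Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Math. Dokl.}, vol. 27, 1983.
\bibitem{Gaudio} J. E. Gaudio, A. M. Annaswamy, J. M. Moreu, M. A. Bolender and T. E. Gibson, ``Accelerated learning with robustness to adversarial regressors,'' in \emph{Learning for Dynamics and Control}, PMLR 144, 2021.
\bibitem{CA} Y. Cui and A. M. Annaswamy, ``Accelerated performance and accelerated learning with discrete-time high-order tuners,'' arXiv:2203.16438, 2022.
\bibitem{CA2} Y. Cui and A. M. Annaswamy, ``Discrete-time high order tuner with a time-varying learning rate,'' arXiv:2303.10250, 2023.
\bibitem{JZG} Y. Jin, X. Zheng and L. Guo, ``Momentum LMS theory beyond stationarity: stability, tracking, and regret,'' arXiv:2602.11995, 2026.
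\bibitem{SM} M. M. Sondhi and D. Mitra, ``New results on the performance of a well-known class of adaptive filters,'' \emph{Proc. IEEE}, vol. 64, 1976.
\bibitem{WM} A. Weiss and D. Mitra, ``Digital adaptive filters: conditions for convergence, rates of convergence, effects of noise and errors arising from the implementation,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{Brockett} R. W. Brockett, ``The rate of descent for degenerate gradient flows,'' in \emph{Proc. MTNS}, 2000.
\bibitem{CMP} Y. Chitour, P. Mason and D. Prandi, ``Worst exponential decay rate for degenerate gradient flows subject to persistent excitation,'' arXiv:2006.02935, 2020.
\bibitem{Fesh} I. Feshchenko, ``On the optimal error bound for the first step in the method of cyclic alternating projections,'' arXiv:1908.00531, 2019.
\bibitem{MR} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.
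\bibitem{LRP} L. Lessard, B. Recht and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' \emph{Math. Program.}, 2025.
\end{thebibliography}

\end{document}
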